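# The Exactness Threshold for $K$-means Clustering of Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed gradient clustering (DGC) lets each of $m$ networked users keep its own copy of the centers, and ties neighbouring copies together with a quadratic penalty of strength $\rho$. Above a finite threshold $\rho^\star$, every fixed point of the method gives a Lloyd clustering of the joint data. We ask how $\rho^\star$ depends on the network, for the $K$-means loss and $N$ random samples in a fixed dimension $d$. First, we show that $\rho^\star\le 2^{N/d}\,\mathrm{poly}(N)$ on every connected graph. Second, we show that the best-connected graphs attain this bound. On good expanders $\rho^\star$ is exponential in $m$, even for well-separated data. With one sample per user and Laplacian condition number tending to one, it equals $2^{(1+o(1))m/d}$. Third, we prove that on a ring $\rho^\star$ is at most polynomial in $N$. More generally, $\log\rho^\star=O(\tau\log N)$, where $\tau$ is the number of vertices left after contracting each chain of degree-two users. Adding links can therefore raise the required penalty from polynomial to exponential. The cause is a family of fixed points with nearly coincident centers, which solve a random number partitioning problem. A test that any single user can run rules them out.

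## 1 Introduction

Given samples $y_1,\dots,y_N\in\mathbb R^d$, the $K$-means problem asks for centers $x(1),\dots,x(K)$ and a partition $C=(C(1),\dots,C(K))$ of $[N]$ that minimize
$$\frac12\sum_{k\in[K]}\sum_{r\in C(k)}\|x(k)-y_r\|^2 .\tag{1}$$
The problem is NP-hard, so iterative methods aim for a *Lloyd clustering* (Lloyd, 1982). This is a partition in which no sample is closer to the mean of another cluster than to the mean of its own.

When the samples are spread over a peer-to-peer network, each user can keep its own centers and pay a penalty for disagreeing with its neighbours. This is the approach of Kar and Swenson (2019) and of the DGC family of Armacki et al. (2024). A quadratic penalty generally leaves some disagreement between the centers. Clusterings are discrete, however, so a finite penalty is enough to make the *clustering* exact. Since a larger penalty slows the method down, the size of this finite value matters.

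In this paper we ask: *for typical data, how does the penalty needed for exactness depend on the network?* The usual consensus estimates suggest that better connectivity should lower it. We show that it is exponential on the best-connected graphs and polynomial on the ring.

**Literature review.** Kar and Swenson (2019) prove that the fixed points of penalized $K$-means approach Lloyd points as $\rho\to\infty$, and give a rate for global minimizers. Armacki et al. (2024) treat general smooth losses and show that the clusters are exact beyond a finite penalty. They note that this value depends on the data and the initialization, and propose a rule of thumb that makes the disagreement numerically small. Armacki et al. (2026) study initialization experimentally. We know of no earlier bound on the growth of the threshold with the network. In convex decentralized optimization, the analogous bias is bounded through the spectral gap, and the bound improves with connectivity (Yuan et al., 2016).

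Our spurious fixed points are sustained by the pull of a sample on its own center. Lederman et al. (2026) show that this pull makes almost every partition a fixed point of Lloyd's algorithm on noisy high-dimensional data. Here the dimension is fixed, and the partitions we find are not Lloyd clusterings.

Several of our tools are borrowed. The scale $2^{-m/d}$ and the second-moment method come from random number partitioning (Karmarkar et al., 1986; Costello, 2009). Counting Voronoi partitions goes back to Inaba et al. (1994), and conditioning on all but a few samples is standard in smoothed analysis (Arthur et al., 2009). Our repair procedure uses an energy of the kind introduced by Hopfield (1982). The count on chains is in the spirit of zero-entropy theorems for piecewise isometries (Gutkin and Haydn, 1995; Buzzi, 2001), although we need a polynomial bound and prove it directly.

**Contributions.** We establish the following.

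- On every graph the threshold is at most $2^{N/d}\mathrm{poly}(N)$. Above a polynomial penalty, the only obstruction to exactness is a near-collision of two centers, which every user can see.
- On good expanders, including ones of bounded degree, the threshold is exponential in $m$. With one sample per user we find the exact exponent.
- On rings and paths the threshold is polynomial, for any fixed $K$ and $d$ and for heterogeneous data. The bound extends to all graphs through a combinatorial parameter $\tau$.
- Examples show that the dependence on $\tau$ is optimal up to a logarithm, and that DGC can fail at an exponential penalty even when each user starts from the optimal centers of its own data.

**Paper organization.** Section 2 gives the model and Section 3 recalls the method. Section 4 states the main theorems, Section 5 works out three examples, and Section 6 concludes. All proofs are in the Appendix.

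**Notation.** We write $[M]=\{1,\dots,M\}$ and use $\|\cdot\|$ for the Euclidean norm. Subscripts on centers denote users, and brackets denote clusters. The graph Laplacian $L$ has pseudoinverse $L^+$, smallest positive eigenvalue $\lambda_2$ and largest eigenvalue $\lambda_{\max}\le m$. Matrices indexed by users act on $(\mathbb R^d)^m$ coordinatewise. Unless stated otherwise, constants in $O(\cdot)$ depend only on $K$ and $d$.

## 2 Problem formulation

Let $G=([m],E)$ be a connected graph, with $m\ge2$, and let $K\ge2$. The sample indices are partitioned into nonempty sets $\mathcal D_1,\dots,\mathcal D_m$, and $i(r)$ is the user holding sample $r$. For a clustering $C$, in which empty clusters are allowed, put $C_i(k)=C(k)\cap\mathcal D_i$. The penalized form of (1) is
$$J_\rho(\mathbf x,C)=\sum_{k\in[K]}\Big[\frac1{2\rho}\sum_{r\in C(k)}\|x_{i(r)}(k)-y_r\|^2+\frac12\sum_{\{i,j\}\in E}\|x_i(k)-x_j(k)\|^2\Big].\tag{2}$$
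Our upper bounds use the first assumption below. The lower bound for expanders uses the second.

**Assumption 1.** The samples are independent, lie in the unit ball, and have densities bounded by $\phi\ge1$. We write $\Lambda=N\phi$.

**Assumption 2.** The samples are i.i.d. in the unit ball, with a bounded and almost everywhere continuous density. The mean of the distribution lies outside its support. Each user holds at most $n$ samples. The distribution and $n$ stay fixed as $m$ grows.

**Remark 1.** Assumption 1 allows each sample its own distribution, so it covers heterogeneous users and small random perturbations of arbitrary data. Assumption 2 implies Assumption 1 with constant $\phi$. It holds, for instance, for the uniform distribution on two disjoint closed balls of equal radius.

**Remark 2.** We give every sample weight one. Using the weights $1/N$ of Armacki et al. (2024) rescales $\rho$ by $N$, which changes only polynomial factors below.

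## 3 The DGC method

An iteration of DGC with the $K$-means loss has two steps. Each user first assigns its samples to its nearest centers, breaking ties by the smallest index. The users then take $B\ge1$ gradient steps on (2):
$$x_i(k)\leftarrow x_i(k)-\alpha\Big((Lx(k))_i+\frac1\rho\sum_{r\in C_i(k)}(x_i(k)-y_r)\Big),$$
with $0<\alpha<1/(\lambda_{\max}+\max_i|\mathcal D_i|/\rho)$.

We call a labelling of a set of points *Voronoi* if the assignment step produces it from some $K$ centers. Such a labelling is determined by one half-space for each pair of labels. By Sauer's lemma, a set of at most $N$ points has at most
$$W=(N+1)^{(d+1)K^2}$$
Voronoi labellings.

## 4 Main results

Section 4.1 defines the threshold. Section 4.2 bounds it on all graphs, Section 4.3 shows that expanders attain the bound, and Section 4.4 treats rings and graphs built from few chains.

### 4.1 Setting up the analysis

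**Definition 1.** A pair $(\mathbf x,C)$ is a *fixed point at penalty $\rho$* if:

1. each user's labelling is Voronoi, and assigns every local sample to a nearest center of that user;
2. for all $i$ and $k$,
$$\rho\,(Lx(k))_i=\sum_{r\in C_i(k)}(y_r-x_i(k)).\tag{3}$$

This is the definition of Armacki et al. (2024), restricted to local labellings that the method can produce. The restriction matters only when there are ties. They prove that the centers converge, and that the limit forms a fixed point with every clustering used after some finite time.

**Definition 2.** Let $\mu_k$ be the mean of a nonempty cluster $C(k)$. A fixed point is *spurious* if $C$ is not a Lloyd clustering, that is, if $\|y_r-\mu_l\|<\|y_r-\mu_k\|$ for some $r\in C(k)$ and some nonempty $C(l)$. The *exactness threshold* is
$$\rho^\star=\sup\{\rho\ge1:\text{ there is a spurious fixed point at penalty }\rho\},$$
with $\rho^\star=1$ if the set is empty.

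For $\rho>\rho^\star$, DGC returns a Lloyd clustering of the joint data from every initialization. The threshold is finite for every dataset; see (6) below.

### 4.2 Arbitrary networks

**Theorem 1.** *Let Assumption 1 hold. There is $c=c(K,d)$ such that, for every connected $G$ and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

*(a) For all $\rho\ge\Lambda^c/\delta$, no fixed point at which some user's centers are pairwise at least $\Lambda^c/\rho$ apart is spurious.*

*(b) $\rho^\star\le 2^{N/d}\Lambda^c/\delta$.*

**Remark 3.** Part (a) is a test of exactness that needs no communication. Agreement between users cannot replace it: the spurious fixed points constructed next have exponentially small disagreement when $\rho$ is exponentially large.

### 4.3 Expanders

**Theorem 2.** *Let Assumption 2 hold. For every $\varepsilon\in(0,1)$ there are $\kappa>0$ and $m_0$ with the following property. Suppose that*
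$$m\ge m_0,\qquad \lambda_{\max}\le(1+\kappa)\lambda_2,\qquad N^6\le T\le2^{(1-\varepsilon)m/d}.$$
*Then, with probability at least $1-\varepsilon$, there are at least $2^{(1-\varepsilon)m}/T^d$ clusterings, each of which belongs to a spurious fixed point at every penalty $\rho\in[N^6,T]$. At each such penalty, DGC returns each of these clusterings from a nonempty open set of initializations.*

Taking the largest $T$ and comparing with Theorem 1(b) gives the exact exponent.

**Corollary 1.** *Let Assumption 2 hold with one sample per user, and let $\lambda_{\max}/\lambda_2\to1$ as $m\to\infty$. Then, for every fixed $K\ge2$,*
$$\frac{\log_2\rho^\star}{m}\to\frac1d\quad\text{in probability}.$$

**Remark 4.** The corollary covers complete graphs and dense Erdős–Rényi graphs. For fixed $\varepsilon$, Theorem 2 also covers random regular graphs of large constant degree (Friedman, 2008).

**Remark 5.** The mechanism is as follows. Suppose two cluster means differ by much less than $1/\rho$. The boundary between the two clusters at a user is then set by the $O(1/\rho)$ offsets of that user's centers, and its direction does not shrink as $\rho$ grows. On an expander these offsets come mostly from the user's own samples, so they confirm the user's own labels. Almost every user gets a free binary choice. Among about $2^m$ choices, some bring the two means within about $2^{-m/d}$ of each other.

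**Remark 6.** These clusterings are uninformative: their cost (1) is within $T^{-2}$ of the cost of a single cluster. They have two nonempty clusters, so for $K>2$ the other centers are idle. We do not claim that a random initialization is likely to find them.

### 4.4 Rings and chains

A *chain* is a connected component of the subgraph induced by the users of degree two. Let $\tau(G)$ be the number of chains plus the number of users whose degree is not two. A ring has $\tau=1$, and a path has $\tau\le3$.

**Theorem 3.** *Let Assumption 1 hold. There is $c=c(K,d)$ such that, for every connected $G$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\rho^\star\le\Lambda^{c\,\tau(G)}/\delta .$$

**Remark 7.** Along a chain, (3) determines a user's centers from the centers and labels of its predecessors. The free choices of Remark 5 disappear, and only polynomially many labellings remain. Thus, under Assumption 2, deleting links from a complete graph until a ring is left lowers the threshold from exponential to polynomial on the same data.

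## 5 Examples

Let $K=2$ and fix $n$. Each user holds $n$ independent uniform samples from each of the two cubes $\pm e_1/2+[-\eta,\eta]^d$, where $N=2nm$ and $\eta=N^{-4}$. We call the cubes the two *classes*. Here $\Lambda=N^{O(1)}$, so the threshold on a ring is polynomial.

The *prism* consists of two rings of $M$ users, with corresponding users joined. The *spider* consists of a hub, one leaf attached to it, and $2M$ further paths of equal length attached to it.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. For these data, each statement below holds with probability tending to one as $m\to\infty$.*

*(a) On the prism, $\rho^\star\ge2^{(1-\varepsilon)M/d}$.*

*(b) On the spider, the same bound holds if $M/\log m\to\infty$.*

*(c) On the complete graph with $m$ even, let each user start from its two local class means. The users can order these centers so that, for every $B$ and every $1\le\rho\le2^{(1-\varepsilon)m/d}$, DGC puts exactly half of each class in each cluster at every iteration.*

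The prism has degree three and, like the ring, spectral gap of order $m^{-2}$. A small gap therefore does not explain Theorem 3. The spider has $\tau\le4M+2$, so the bound $\log\rho^\star=O(\tau\log N)$ is optimal up to the logarithm. When its paths have length one, the spider is a star. In (c), every user starts at its own optimal $2$-means solution, and only the names of the clusters are mismatched.

## 6 Conclusion

The penalty that makes DGC exact from every initialization is exponential in the number of users on good expanders, and polynomial on rings. The difference comes from the number of self-confirming labellings that the network supports near a collision of centers. Away from collisions, a polynomial penalty suffices on every graph. We leave open the exact exponent with several samples per user, the threshold on two-dimensional grids, and losses other than $K$-means.

## Appendix A: Missing proofs

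Sections A.1–A.4 prove Theorems 1–4, in that order. Since $\Lambda\ge2$, constant factors can be absorbed into $\Lambda^{O(1)}$.

### A.1 Proofs from Section 4.2

We begin by expanding the centers in powers of $1/\rho$.

**Lemma 1.** *If $C(k)\ne\emptyset$, then (3) has a unique solution $x(k)$. Its entries lie in the unit ball and satisfy*
$$\|x_i(k)-\mu_k\|\le N^2/\rho,\qquad \|x_i(k)-\mu_k-\zeta_i(k)/\rho\|\le N^4/\rho^2,\tag{4}$$
*where $\zeta(k)$ is the unique solution of*
$$(L\zeta(k))_i=\sum_{r\in C_i(k)}(y_r-\mu_k),\qquad\sum_{r\in C(k)}\zeta_{i(r)}(k)=0.\tag{5}$$
*Moreover, $\zeta(k)$ is linear in the data, and $\|\zeta_i(k)\|\le N^2\max_r\|y_r\|$.*

*Proof.* We first show that $Lu=p$ implies $\|u_i-u_j\|\le\frac m2\sum_l\|p_l\|$. By projection, it suffices to treat scalars. For an edge with $u_i>u_j$, sum the equation over $\{l:u_l\ge u_i\}$. Since $\sum_l p_l=0$, this gives $u_i-u_j\le\frac12\sum_l|p_l|$. Adding along a path proves the estimate. As $m\le N$, the bound on $\zeta$ follows.

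Let $D=\operatorname{diag}(|C_i(k)|)$. The matrix $\rho L+D$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Since $(\rho L+D)\mathbf 1=D\mathbf 1$, each $x_i(k)$ is a convex combination of samples. The estimate then gives $\|x_i(k)-x_j(k)\|\le N^2/\rho$. Summing (3) over $i$ shows that $\mu_k$ is the $D$-weighted average of the $x_i(k)$, which proves the first bound in (4).

Finally, $e=x(k)-\mu_k-\zeta(k)/\rho$ has zero $D$-weighted average and satisfies $\rho Le=D(\mu_k-x(k))$. The estimate applied to $e$ gives the second bound. ∎

Consequently, every fixed point satisfies
$$\|y_r-\mu_k\|\le\|y_r-\mu_l\|+2N^2/\rho\qquad(r\in C(k),\ C(l)\neq\emptyset).\tag{6}$$
There are finitely many clusterings, so $\rho^\star<\infty$. The next lemma turns a short list of candidate clusterings into a quantitative bound.

**Lemma 2.** *Let Assumption 1 hold and let $T\ge1$. For each $q\in[N]$, let $\mathcal L_q$ be a set of clusterings determined by the samples other than $y_q$, with $\mathbb E|\mathcal L_q|\le S$. The probability that a clustering in $\bigcap_q\mathcal L_q$ belongs to a spurious fixed point at some $\rho\ge T$ is $O(\phi N^5S/T)$.*

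*Proof.* By (6), such a clustering has a sample $r\in C(k)$ and a label $l\ne k$ with
$$0<\|y_r-\mu_k\|-\|y_r-\mu_l\|\le2N^2/T.$$
Choose $q\in C(l)$. Given $C$, $r$ and the other samples, this confines $y_q$ to a spherical shell of width at most $2N^3/T$.

The part of any sphere inside the unit ball has area $O(1)$, because it lies on the boundary of a convex subset of that ball. The conditional probability is therefore $O(\phi N^3/T)$. Sum over $q$, $r$ and $C\in\mathcal L_q$. ∎

**Proof of Theorem 1.** Consider a fixed point at $\rho\ge T$. Link the labels $k,l$ of two nonempty clusters if $\|\mu_k-\mu_l\|\le\Lambda^3/\rho$, and call the connected components *groups*. For $k,l$ in different groups, put
$$\ell_{kl}(y)=\Big\langle\frac{\mu_k-\mu_l}{\|\mu_k-\mu_l\|},\,y-\frac{\mu_k+\mu_l}2\Big\rangle .$$
For $r\in C(k)$, (6) gives $\|y_r-\mu_k\|^2-\|y_r-\mu_l\|^2\le8N^2/\rho$. Hence $\ell_{kl}(y_r)\ge-4/\Lambda$.

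Fix a family of $\Lambda^{O(1)}$ affine functions with unit gradient that approximates every possible $\ell_{kl}$ within $1/\Lambda$ on the unit ball. Choose approximations $\hat\ell_{kl}=-\hat\ell_{lk}$. Call $y$ *compatible* with a group if the group contains a label $k$ with $\hat\ell_{kl}(y)\ge-5/\Lambda$ for all $l$ in other groups. Every sample is compatible with its own group.

Now fix the groups and the rounded functions, for which there are $\Lambda^{O(1)}$ choices. A sample compatible with two groups lies in a slab $|\hat\ell_{kl}|\le5/\Lambda$, which has probability $O(1/N)$. By independence, the expected number of compatible assignments of samples to groups is at most $(1+O(1/N))^N=O(1)$.

The assignment to groups thus lies in a list of expected size $\Lambda^{O(1)}$. We can make the list independent of any $K$ specified samples by allowing them every group, at the cost of a constant factor.

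If all groups are singletons, this is a list of clusterings. By Lemma 2, the probability of a spurious fixed point of this type is at most $\Lambda^{O(1)}/T$. By (4), all groups are singletons whenever one user's centers are pairwise more than $(\Lambda^3+2N^2)/\rho$ apart. This proves (a).

Otherwise, some group has $j\ge2$ labels, and its means are within $K\Lambda^3/T$ of one another. Select one sample from each of $j-1$ of its clusters, and condition on all other samples. The union of the $j$ clusters lies in a list of expected size $\Lambda^{O(1)}$, and it can be split in at most $j^N\le2^{(j-1)N}$ ways. For each split, comparison with the mean of the remaining cluster confines each selected sample to a prescribed ball of radius $NK\Lambda^3/T$.

Summing also over the selected samples, this case has probability at most
$$\Lambda^{O(1)}\sum_{j=2}^K\big(\Lambda^{O(1)}2^N/T^d\big)^{j-1}.$$
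For $T=2^{N/d}\Lambda^c/\delta$ with $c$ large, the two cases together have probability at most $\delta$. This proves (b). ∎

### A.2 Proofs from Section 4.3

We encode a clustering with two nonempty clusters $C(+)$ and $C(-)$ by a vector $s\in\{\pm1\}^N$. Let $N_\pm=|C(\pm)|$, let $\bar y$ be the mean of all samples, and put $z=\zeta(+)-\zeta(-)$. Define the *imbalance* and the *margin* of $s$ by
$$b(s)=\sum_rs_r(y_r-\bar y),\qquad \operatorname{mar}(s)=\min_r s_r\langle z_{i(r)},y_r-\bar y\rangle .$$
Then $\mu_\pm=\bar y\pm b/(2N_\pm)$.

**Lemma 3.** *Let $T\ge N^6$, and suppose that no hyperplane is within $N^{-7}$ of all the samples. If $\operatorname{mar}(s)\ge10N^{-2}$ and $0<\|b(s)\|\le N^{-2}/T$, then $s$ belongs to a spurious fixed point at every $\rho\in[N^6,T]$. DGC returns $s$ from a neighbourhood of that fixed point.*

*Proof.* Solve (3) for $x(\pm)$, and put all other centers at one common point of norm $4$. Let $\bar x_i=(x_i(+)+x_i(-))/2$. Lemma 1 gives
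$$\|\rho(x_i(+)-x_i(-))-z_i\|\le\rho\|b\|+\frac{2N^4}\rho,\qquad\|\bar x_i-\bar y\|\le\frac{\|b\|}2+\frac{N^2}\rho,\qquad\|z_i\|\le2N^2.$$
Therefore, for $r\in\mathcal D_i$,
$$s_r\rho\,\langle x_i(+)-x_i(-),\,y_r-\bar x_i\rangle\ge\operatorname{mar}(s)-3\rho\|b\|-6N^4/\rho>0 .$$
Every sample strictly prefers its assigned center, so we have a fixed point. The assignment is constant on a small ball around it. Gradient steps on the convex quadratic $J_\rho(\cdot,C)$ do not increase the distance to a minimizer, so they stay in this ball.

Suppose $s$ were a Lloyd clustering. Since $b\neq0$, the means are distinct, and their bisector separates the clusters. The distances of the samples to the bisector then sum to $N\|\mu_+-\mu_-\|/2\le N\|b\|\le N^{-7}$. This contradicts the hypothesis. ∎

The next lemma produces small imbalances within a prescribed family.

**Lemma 4.** *Fix $d,n,R$ and $\varepsilon\in(0,1)$. There is $\nu>0$ such that the following holds for all large $M$ and all $N\ge M$.*

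*Let $\Omega_0\subseteq\{\pm1\}^M$ have at least $2^M/(M+1)$ elements. Let $\pi_1,\dots,\pi_M\in[1/(nM),n/M]$ sum to one. For $\omega\in\Omega_0$, let $a^\omega\in[-2,2]^N$ and $\beta^\omega\in\mathbb R^d$ satisfy $\|\beta^\omega\|\le R$ and*
$$\Big|\frac1N\langle a^\omega,a^{\omega'}\rangle-\sum_j\pi_j\omega_j\omega_j'\Big|\le\nu\qquad(\omega,\omega'\in\Omega_0).$$
*Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[-1,1]^d$, and let $2^{-(1-\varepsilon)M/d}\le t\le1$. Then, with probability at least $1-\varepsilon$, at least $2^{(1-\varepsilon)M}t^d$ indices $\omega$, with distinct vectors $a^\omega$, satisfy*
$$\Big\|\beta^\omega+N^{-1/2}\sum_ra_r^\omega\xi_r\Big\|\le t.\tag{7}$$

*Proof.* Let $\theta\in(0,1)$ be small in terms of $d,R,\varepsilon$. Choose $\iota\in(0,1/4)$ whose binary entropy satisfies $H(\iota)<\min\{\varepsilon/2,\theta^2/(8n)\}$, and put $\nu=\min\{\theta/2,\iota/(2n)\}$.

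Greedily select $\Omega\subseteq\Omega_0$ with all pairwise Hamming distances in $[\iota M,(1-\iota)M]$. Then
$$|\Omega|\ge2^{(1-H(\iota))M}/(2M+2).$$
For distinct $\omega,\omega'\in\Omega$, let $\Sigma$ be the Gram matrix of $a^\omega,a^{\omega'}$ divided by $N$. Its diagonal entries lie in $[1/2,3/2]$. Since $|\sum_j\pi_j\omega_j\omega'_j|\le1-2\iota/n$, we have $\Sigma\succeq(\iota/n)I$. In particular, the vectors $a^\omega$ are distinct.

By Hoeffding's inequality, for each $\omega$ at most $2^{M+1}e^{-\theta^2M/(8n)}=o(|\Omega|)$ choices of $\omega'$ have $|\sum_j\pi_j\omega_j\omega'_j|>\theta/2$. Thus $|\Sigma_{12}|\le\theta$ for all but $o(|\Omega|^2)$ pairs.

Consider one coordinate of the random sums in (7), for a pair $\omega\ne\omega'$. Their joint characteristic function is
$$\prod_r\operatorname{sinc}\big((u_1a_r^\omega+u_2a_r^{\omega'})/\sqrt N\big).$$
On compact sets it equals $\exp(-u^\top\Sigma u/6)+o(1)$, uniformly over pairs. By the inequality $\operatorname{sinc}^2x\le(1+x^2/3)^{-1}$ and concavity of the logarithm, its modulus is at most
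$$\big(1+8\|u\|^2/(3N)\big)^{-\iota N/(16n)}.$$
This bound decreases in $N$ and is integrable for large $N$. By Fourier inversion, the joint density is uniformly within $o(1)$ of the Gaussian density with covariance $\Sigma/3$. The same argument applies to a single sum, and the $d$ coordinates are independent.

Let $E_\omega$ be the event (7). On the ball of radius $R+1$, the Gaussian marginal densities are bounded above and below by positive constants depending only on $d$ and $R$. Hence $\mathbb P(E_\omega)\asymp t^d$. All distinct pairs satisfy $\mathbb P(E_\omega\cap E_{\omega'})=O(t^{2d})$, with a constant that also depends on $\iota$ and $n$. For $\theta$ small and $M$ large, pairs with $|\Sigma_{12}|\le\theta$ satisfy
$$\mathbb P(E_\omega\cap E_{\omega'})\le(1+\varepsilon/8)\,\mathbb P(E_\omega)\mathbb P(E_{\omega'}).$$

Let $X$ count the events $E_\omega$, $\omega\in\Omega$, that occur. Since $\mathbb EX\asymp|\Omega|t^d\to\infty$, we obtain $\operatorname{Var}X\le(\varepsilon/8+o(1))(\mathbb EX)^2$. By Chebyshev's inequality, $X\ge\mathbb EX/2\ge2^{(1-\varepsilon)M}t^d$ with probability at least $1-\varepsilon$. ∎

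**Proof of Theorem 2.** We build many labellings with positive margin from a rounded copy of the data, and then use the rounding errors to balance them. Constants in $O(\cdot)$ may now depend on the distribution and on $n$, but not on $\kappa$ or on the small constant $c_0\in(0,1)$ chosen below.

*Step 1: rounding.* Put $\eta=c_0/\sqrt N$ and tile $\mathbb R^d$ with cubes of side $2\eta$. Replacing the density by its infimum on each cube retains mass $1-o(1)$, by almost everywhere continuity.

We may therefore generate each sample as follows. With probability $1-o(1)$ it is *soft*, and $y_r=\hat y_r+\eta\xi_r$, where $\hat y_r$ is the center of a cube in the support and $\xi_r$ is an independent uniform point of $[-1,1]^d$. Otherwise $\hat y_r=y_r$.

Let $v_r=\hat y_r-N^{-1}\sum_q\hat y_q$. For a small constant $\gamma\in(0,1)$, the following hold with probability $1-o(1)$.

1. All but $o(N)$ samples are soft.
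2. For all $r$, we have $\gamma\le\|v_r\|\le2$.
3. For every unit vector $e$, at least $m/2$ users satisfy $|\sum_{r\in\mathcal D_i}s_r\langle e,v_r\rangle|\ge\gamma$ for all choices of signs.

Property 2 holds because the mean lies outside the support. For property 3, fix $e$. The probability that a user has $|\sum_{r\in\mathcal D_i} s_r\langle e,y_r-\mathbb Ey_r\rangle|<3\gamma$ for some signs is $O(\gamma)\le1/4$. Apply the law of large numbers on a $\gamma/(2n)$-net of the sphere, and use $v_r=y_r-\mathbb Ey_r+o(1)$.

We condition on rounded data and a set of soft samples with these properties.

*Step 2: starting labellings.* For a labelling $s$, define
$$g_i(\pm)=\sum_{r\in C_i(\pm)}v_r,\qquad g_i=g_i(+)-g_i(-),\qquad\hat b=\sum_ig_i,$$
$$U=\sum_i\big(|C_i(+)|\,g_i(+)-|C_i(-)|\,g_i(-)\big).$$
Note that $\|g_i\|\le2n$. Choose $s^*$ to maximize every $\|g_i\|$, which is possible because users have disjoint samples. For $\omega\in\{\pm1\}^m$, put $s_r^\omega=\omega_{i(r)}s_r^*$.

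Call $\omega$ *good* if two conditions hold at $s^\omega$. First, $\sum_rs_r$, $\hat b$ and $U$ all have norm at most $\kappa m$. Second, for every unit vector $e$, at least $m/8$ users have $\langle e,g_i\rangle\ge\gamma/2$.

For uniform $\omega$, each of the three sums has independent, centered, bounded terms, one per user. The second condition holds with probability $1-o(1)$, by property 3 and the law of large numbers on a $\gamma/(4n)$-net. Hence at least half of all $\omega$ are good when $m$ is large.

*Step 3: repair.* Let
$$A=\lambda_{\max}L^++\mathbf 1\mathbf 1^\top/m=I+\Gamma,\qquad\Phi(s)=\tfrac12\langle g,Ag\rangle-\tfrac{\gamma^2}8\|\hat b\| .$$
The spectral hypothesis gives $0\preceq\Gamma\preceq\kappa I$. Starting from $s^\omega$, with $\omega$ good, perform the following moves for as long as either is called for.

*First move.* If a sample has $s_r\langle(Ag)_{i(r)},v_r\rangle<\|v_r\|^2/2$, flip its sign. The quadratic term increases by
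$$-2s_r\langle(Ag)_{i(r)},v_r\rangle+2A_{i(r)i(r)}\|v_r\|^2\ge\gamma^2 .$$
The norm of $\hat b$ changes by at most $4$, so $\Phi$ increases by at least $\gamma^2/2$.

*Second move.* If $\|\hat b\|\ge16n^2/\gamma$, flip all signs of a previously untouched user $j$ with
$$\langle\hat b/\|\hat b\|,g_j\rangle\ge\gamma/2,\qquad\|(\Gamma g)_j\|\le10n\kappa .$$
Since $\|\Gamma g\|^2\le4n^2\kappa^2m$, at most $m/25$ users fail the second inequality. A suitable user therefore exists as long as fewer than $m/16$ moves have been made.

We have $\|\hat b-2g_j\|^2\le\|\hat b\|^2-\gamma\|\hat b\|$, so this move lowers $\|\hat b\|$ by at least $\gamma/2$. It changes the quadratic term by
$$-2\langle g_j,(\Gamma g)_j\rangle+2\Gamma_{jj}\|g_j\|^2\ge-40n^2\kappa .$$
For small $\kappa$, it increases $\Phi$ by at least $\gamma^3/32$.

By the choice of $s^*$, every $s$ satisfies $\Phi(s)\le\frac{1+\kappa}2\|g(s^*)\|^2$. On the other hand, $\Phi(s^\omega)\ge\frac12\|g(s^*)\|^2-\kappa m$. The total increase of $\Phi$ is thus $O(\kappa m)$, and the process stops after $O(\kappa m)<m/16$ moves.

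Each move changes $\sum_rs_r$ and $U$ by $O(1)$. The final labelling $s=s(\omega)$ therefore satisfies
$$\min_rs_r\langle(Ag)_{i(r)},v_r\rangle\ge\frac{\gamma^2}2,\qquad\|\hat b\|\le\frac{16n^2}\gamma,\qquad\Big|\sum_rs_r\Big|+\|U\|=O(\kappa m).\tag{8}$$

*Step 4: the margin on the true data.* Let $p(\pm)$ be the right-hand side of the first equation in (5). By (8), $N_\pm=N/2+O(\kappa N)$ and $p_i(\pm)=g_i(\pm)+O(\eta+1/N)$. Hence
$$\|p(\pm)-g(\pm)\|=O(c_0)+o(1).$$
Since $p(\pm)$ sums to zero, the solution of (5) is
$$\lambda_{\max}\zeta_i(\pm)=(Ap(\pm))_i-h_\pm,\qquad h_\pm=\frac1{N_\pm}\sum_j|C_j(\pm)|\,(Ap(\pm))_j .$$
We have $\|Ap(\pm)-g(\pm)\|=O(\kappa\sqrt m+1)$. By Cauchy–Schwarz and (8),
$$h_+-h_-=2U/N+O(\kappa)+o(1)=O(\kappa)+o(1).$$
It follows that $\lambda_{\max}z_i=(Ag)_i+O(c_0+\kappa)+o(1)$, uniformly in $i$.

In addition, $\|(Ag)_i\|=O(\sqrt m)$ and $y_r-\bar y=v_r+O(\eta)$. For every value of the $\xi_r$, we conclude that
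$$\lambda_{\max}\operatorname{mar}(s)\ge\gamma^2/2-O(c_0+\kappa)-o(1).$$
Fix $c_0$ so that the right-hand side is at least $\gamma^2/4$ for all small $\kappa$ and large $m$. Since $\lambda_{\max}\le N$, this gives $\operatorname{mar}(s)\ge10N^{-2}$.

*Step 5: balancing.* For $s=s(\omega)$, let $\bar s=N^{-1}\sum_rs_r$. Put $a^\omega_r=s_r-\bar s$ if $r$ is soft, and $a^\omega_r=0$ otherwise. Then
$$b(s)/c_0=\hat b/c_0+N^{-1/2}\sum_ra_r^\omega\xi_r .$$
Apart from $O(\kappa N)+o(N)$ coordinates, $a_r^\omega=s_r^\omega+O(\kappa)$. Thus
$$\frac1N\langle a^\omega,a^{\omega'}\rangle=\sum_i\frac{|\mathcal D_i|}N\omega_i\omega'_i+O(\kappa)+o(1).$$

The number $R=16n^2/(\gamma c_0)$ does not depend on $\kappa$. For small $\kappa$, Lemma 4 therefore applies to the good indices, with $M=m$, $t=N^{-2}/T$, and $\varepsilon/2$ in place of $\varepsilon$. With probability at least $1-\varepsilon/2$, it gives at least $2^{(1-\varepsilon)m}/T^d$ distinct labellings with $\|b\|\le N^{-2}/T$.

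Almost surely, no nonconstant $s$ has $b(s)=0$. The first $d+1$ samples have a fixed law and are almost surely affinely independent, so the hyperplane condition of Lemma 3 holds with probability $1-o(1)$. Lemma 3 completes the proof. ∎

### A.3 Proofs from Section 4.4

**Lemma 5.** *Let Assumption 1 hold. There is $\rho_1=\Lambda^{O(1)}$ with the following property. For any run of consecutive users in a chain, there is a list of labellings of their samples that depends only on those samples, has expected size at most $\Lambda^{O(1)}$, and contains the labelling induced by every fixed point at every $\rho\ge\rho_1$.*

*Proof.* Number the users $1,\dots,m'$, and let $0$ and $m'+1$ denote their outer neighbours. On a whole ring, these are $m'$ and $1$. We will choose $\theta\le1/(4N^2)$ and $h\le1/(24N^2)$ as inverse powers of $\Lambda$, and set $\rho_1=N^2/h$.

*Step 1: a recurrence for the boundaries.* Consider a fixed point at $\rho\ge\rho_1$, and let $I$ be the set of labels of its nonempty clusters. For distinct $k,l\in I$, define
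$$f_{kl}=\frac1{\max\{4N^2,\rho\|\mu_k-\mu_l\|\}},\qquad w_i^{kl}=\rho f_{kl}\,(x_i(k)-x_i(l)).$$
Call the pair *close* if $f_{kl}=1/(4N^2)$, and *far* otherwise. By (4), $\|w_i^{kl}\|\le3/2$ for all pairs, and $\|w_i^{kl}\|\ge1/2$ for far pairs. Equation (3) gives
$$w^{kl}_{i+1}=2w^{kl}_i-w^{kl}_{i-1}-f_{kl}\Big(\sum_{r\in C_i(k)}(y_r-x_i(k))-\sum_{r\in C_i(l)}(y_r-x_i(l))\Big).\tag{9}$$

A *seed* records $I$, the close pairs, and approximations $\hat\mu_k,\hat f_{kl},\hat w_0^{kl},\hat w_1^{kl}$ from fixed $h$-nets. We keep $\hat\mu_k$ in the unit ball, preserve the symmetry of $f$ and the antisymmetry of $w$, and record $f_{kl}$ exactly for close pairs. There are $h^{-O(1)}$ seeds.

Given a seed and a labelling, define $\hat w_i^{kl}$ by (9), with $\hat f$ in place of $f$ and $\hat\mu_k$ in place of $x_i(k)$. Then $\hat w_i^{kl}$ depends only on the seed and on the samples and labels of users $1,\dots,i-1$.

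For the true seed and labelling, the forcing term at user $i$ has error at most $4h|\mathcal D_i|$. Summing twice gives $\|\hat w_i^{kl}-w_i^{kl}\|\le6N^2h$ for $i\le m'$. The nearest-center condition now implies
$$\Big\langle\hat w_i^{kl},\,y_r-\frac{\hat\mu_k+\hat\mu_l}2\Big\rangle\ge-15N^2h\qquad(r\in C_i(k),\ l\in I\setminus\{k\}).\tag{10}$$

Fix a seed. Call a labelling of the first $j$ users *admissible* if, at each user $i\le j$, it is Voronoi, uses only labels in $I$, satisfies (10), and has $\|\hat w_i^{kl}\|\ge\theta$ for all far pairs. Our list consists of all labellings of the $m'$ users that are admissible for some seed. It remains to bound its expected size.

*Step 2: weights.* Consider an admissible labelling of the first $i-1$ users. Call a close pair *exposed* if its straight continuation comes near zero at a remaining user:
$$\|\hat w_{i-1}^{kl}+t(\hat w_i^{kl}-\hat w_{i-1}^{kl})\|<\theta\quad\text{for some integer }1\le t\le m'-i+1 .$$
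Give the labelling weight $W^e$, where $e$ is its number of exposed unordered pairs. Let $Z_{i-1}$ be the total weight of all such labellings. Then $Z_0\le W^{K^2}$.

Fix one such labelling and reveal the samples of user $i$. Consider two bad events.

(E1) For some pair with $\|\hat w_i^{kl}\|\ge\theta$, some sample makes the inner product in (10) at most $15N^2h$ in absolute value. This confines the sample to a slab, so the probability is $O(\phi N^3h/\theta)$.

(E2) Some Voronoi labelling of $\mathcal D_i$ uses a label of a close pair, and that pair is exposed after the extension. To bound this, choose a sample $q$ carrying that label and condition on the other samples. They have at most $W$ Voronoi labellings. For each of these and each $t$, exposure confines $y_q$ to a ball of radius at most $4N^2\theta\le1$. Summing over $q$, $t$, the labellings and the pairs gives probability $O(\phi N^4W\theta)$.

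Choose first $\theta$ and then $h$ so that these two probabilities sum to at most $W^{-K^2-1}/N$.

*Step 3: growth of the weight.* Suppose neither bad event occurs. If an extension uses neither label of a pair, that pair continues along the same straight line and cannot become exposed. If it uses one of the labels, the pair is not exposed afterwards. So no extension creates an exposed pair.

Suppose there are at least two admissible extensions. Any one of them gives some sample a label $k$, while another gives it a label $l\ne k$. Both satisfy (10), so the absence of (E1) forces $\|\hat w_i^{kl}\|<\theta$. By admissibility the pair is close, and it was exposed, with $t=1$. The first extension uses $k$, so it removes this exposed pair.

In that case every extension has at most $1/W$ of the old weight, and there are at most $W$ extensions. Whether there is one extension or several, their total weight is at most the old weight.

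If a bad event occurs, the extensions have total weight at most $W^{K^2+1}$. Therefore $\mathbb EZ_i\le(1+1/N)\,\mathbb EZ_{i-1}$, and $\mathbb EZ_{m'}\le3W^{K^2}$. All weights are at least one, so summing over the seeds proves the lemma. ∎

**Proof of Theorem 3.** Partition the users into $\tau=\tau(G)$ blocks, each a chain or a single user whose degree is not two. Fix a sample $q$ and remove its owner. At most $\tau+1$ blocks remain.

Use the list from Lemma 5 on each run of degree-two users, and the list of all Voronoi labellings on each other block. Use all Voronoi labellings on $\mathcal D_{i(q)}\setminus\{q\}$, and allow $q$ any label.

The product $\mathcal L_q$ of these lists does not depend on $y_q$. It contains the clustering of every fixed point at every $\rho\ge\rho_1$. Its factors depend on disjoint sets of samples, so $\mathbb E|\mathcal L_q|\le\Lambda^{O(\tau)}$. Apply Lemma 2 with $T=\Lambda^{c\tau}/\delta$ and $c$ large. ∎

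### A.4 Proofs from Section 5

**Proof of Theorem 4.** Let $\omega\in\{\pm1\}^m$ sum to zero. User $i$ gives the label $\omega_i$ to its samples near $e_1/2$, and the label $-\omega_i$ to the others. Call this labelling $s$. Writing the deviations from the cube centers as $\eta\xi_r$, we have $b(s)=\eta\sum_rs_r\xi_r$.

Without these deviations, (5) gives $z_i=n(L^+\omega)_ie_1$. By the last assertion of Lemma 1,
$$\operatorname{mar}(s)\ge\frac n2\min_i\omega_i(L^+\omega)_i-O(N^{-2}).\tag{11}$$

On the prism, take any $\sigma\in\{\pm1\}^M$, and let $\omega$ equal $\sigma$ on one ring and $-\sigma$ on the other. Then $L^+\omega=(u,-u)$, where
$$4u_j-u_{j-1}-u_{j+1}=\sigma_j .$$
Considering an index that maximizes $|u_j|$ shows that $|u_j|\le1/2$ for all $j$. If $\sigma_j=1$, the equation gives in turn $u_j\ge0$, then $u_{j\pm1}\ge-3/8$, and then $u_j\ge1/16$. By symmetry, the minimum in (11) is at least $1/16$.

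On the spider, put $\omega=1$ at the hub and $\omega=-1$ at the extra leaf. Pair up the $2M$ paths, and put $\sigma_j$ and $-\sigma_j$ on the two paths of pair $j$. Solve $Lu=\omega$ with $u=0$ at the hub. Then $u=-1$ at the extra leaf, and $\omega_iu_i\ge1$ on the paths. Paired paths carry opposite values, so $L^+\omega=u+1/m$. The minimum in (11) is at least $1/m$.

In both cases, $\operatorname{mar}(s)\ge10N^{-2}$ for large $m$. The labellings for $\sigma$ and $\sigma'$ satisfy $\langle s,s'\rangle/N=\langle\sigma,\sigma'\rangle/M+O(1/m)$.

Put $T=2^{(1-\varepsilon)M/d}$. Since $M/\log N\to\infty$, we have $T\ge N^6$, and Lemma 4 applies with $a^\sigma=s$, $\beta^\sigma=0$, $t=N^{-2}/T$ and any fixed error parameter below $\varepsilon$. With probability tending to one, some $s$ therefore has $0<\|b(s)\|\le N^{-2}/T$.

Rescaling $d+1$ samples from one cube by $1/\eta$ shows that the hyperplane condition of Lemma 3 also holds with probability tending to one. That lemma gives (a) and (b).

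For (c), apply Lemma 4 in the same way to all zero-sum $\omega$, of which there are at least $2^m/(m+1)$. With probability tending to one, some such $\omega$ has $\|b(s)\|\le N^{-2}/T$, where $T=2^{(1-\varepsilon)m/d}$. Let $x_i^0(\pm)$ be the mean of the samples in $C_i(\pm)$.

As long as the labels equal $s$, the centers after $j$ gradient steps are
$$x_i(\pm)=\mu_\pm+\vartheta_j\,(x_i^0(\pm)-\mu_\pm),$$
where $\vartheta_0=1$ and $\vartheta_{j+1}=(1-\alpha(m+n/\rho))\vartheta_j+\alpha n/\rho$. By the step-size condition, $\vartheta_j$ decreases to $n/(n+\rho m)\ge1/(2\rho m)$.

For $\rho\le T$, we have $\|\mu_+-\mu_-\|\le\|b\|=o(\vartheta_j)$, uniformly in $j$ and $\rho$. Hence
$$x_i(+)-x_i(-)=\vartheta_j(\omega_ie_1+o(1)),\qquad x_i(+)+x_i(-)=O(\eta).$$
Every assignment step therefore reproduces $s$. Since $\omega$ sums to zero, each cluster contains exactly half of each class. ∎
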